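# WASSERSTEIN-1 STABILITY BELOW THE RELAXATION TIME FOR DIFFUSIONS UNDER RADIAL DRIFT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For diffusions whose drift obeys a radial bound with barrier parameter $\chi$, the optimal Wasserstein-1 estimate in terms of mean drift error has long-time coefficient $e^{\chi+o(\chi)}$. We show that only the peaks of the error need this coefficient. For any threshold, the part of the error above it keeps the known optimal kernel. The part below it has worst-case amplification $\exp(\Theta(\chi^{d/(d+1)}))$ in dimension $d$, uniformly in time and with universal constants. Consequently, the optimal coefficient for errors bounded in $L^p$ is $e^{\chi/p+o(\chi)}$ for all $p\in[1,\infty]$ when $d=o(\log\chi)$. For $p\le2$ we prove this in every dimension. The upper bound rests on a variation estimate for martingales of Markov chains that cannot distinguish many initial states. The lower bound uses a time-dependent drift that evaluates a Boolean formula.

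## 1 INTRODUCTION

A score-based sampler follows a drift that is slightly wrong at every time. Standard estimates let these errors accumulate until the dynamics forgets them, which can take exponentially long when the drift has several wells. We determine how much of this accumulation can occur.

Let $\mu_t$ be the law of
$$\mathrm dY_t=b_t(Y_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t,\qquad \sigma_t\ge\sigma>0,$$
on $\mathbb R^d$. Suppose that, for some $m>0$ and $A\ge0$,
$$\langle b_t(x)-b_t(y),x-y\rangle\le-m|x-y|^2+2A|x-y|.\tag{1}$$
Let $\widehat\mu_t$ be the law of a second diffusion with the same noise and drift $\widehat b_t=b_t+h_t$. Anonymous (2026) proved
$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))+\int_0^T\kappa(T-t)\,\widehat\mu_t(|h_t|)\,\mathrm dt,\tag{2}$$
with $\Phi$ and $\kappa$ as in Section 2.1, and showed that each term is optimal. The integral of $m\kappa$ is $e^{\chi+o(\chi)}$, where $\chi=A^2/(m\sigma^2)$. The extremal errors are narrow spikes in a rarely visited region. That paper ends by suggesting bounds that retain the spatial information lost in (2).

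**The stability bound.** Under the same hypotheses, we replace $|h_t|$ in (2) by its excess $(|h_t|-\varepsilon)_+$ over an arbitrary threshold. The price is a term $\varepsilon K_d(\chi)/m$, and the best constant satisfies
$$\log K_d(\chi)\asymp\chi^{d/(d+1)}.$$
Taking $\varepsilon=0$ recovers (2). For bounded errors in fixed dimension, the long-time coefficient improves by a factor $e^{\chi-o(\chi)}$.

**Contributions.**

(i) *A stronger stability bound.* We prove the threshold inequality for every horizon, amplitude and dimension, without a common derivative bound (Theorem 2.2).

(ii) *A matching lower bound.* Two admissible drifts show that the power $d/(d+1)$ is exact for every $d$ (Section 3.2).

(iii) *Integrability and dimension.* We find the exponential rate $1/p$ of the optimal coefficient for $L^p$ errors. For large $p$, a restriction on the dimension is necessary (Section 4).

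### 1.1 Related work

**Radial comparison.** Reflection coupling (Lindvall & Rogers, 1986; Eberle, 2016) underlies (2), which is the closest earlier result. Eberle & Zimmer (2019) treat uniformly bounded drift errors by sticky coupling. For radial profiles approaching (1), their small-error coefficient again has order $e^{\chi+o(\chi)}$. Monmarché (2026) and Lu (2026) study $W_p$ contraction for a common drift. Here the output distance remains $W_1$, and $p$ measures the integrability of the drift error. We borrow from Conforti (2023) the idea of bounding the gradient of a value function by reflecting two copies that share a control.

**Perturbation bounds below the mixing time.** Stationary laws of finite homogeneous chains are stable under entrywise relative errors, regardless of mixing (O'Cinneide, 1993; Thiede et al., 2015). Lin et al. (2026) obtain square-root dependence on the mixing time for certain Gibbs samplers. Our dimension-free estimate for $p\le2$ uses the transport–entropy method (Djellout et al., 2004).

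**Bounded memory.** A read-once branching program of fixed width $w$ and length $n$ cannot detect a coin bias much smaller than $(\log n)^{2-w}$ (Brody & Verbin, 2010; Steinberger, 2013). Our induction is inspired by the inductions on width in this literature, in which states are sorted by acceptance probability (Chattopadhyay et al., 2018). A diffusion has no finite width, so we use overlaps of transition laws instead, through a lifting related to the splitting of Nummelin (1978). Our lower bound uses the AND–OR amplification of Valiant (1984). Its evaluation with few states, and by order-preserving programs, is known (Braverman et al., 2021; Doron et al., 2021). We realize it by a drift satisfying (1).

## 2 SETUP AND MAIN RESULTS

### 2.1 Diffusions and drift constraints

Initial laws have finite first moments, and $\nu(f)=\int f\,\mathrm d\nu$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

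**Definition 2.1 (Radial class).** A pair $(b,\sigma_\cdot)$ on $[0,T]$ is *regular* if $\sigma_\cdot$ is continuous and positive, $b,\nabla b,\nabla^2b$ are jointly continuous, and $\nabla b,\nabla^2b$ are bounded. The class $\mathcal D_T^d(m,A,\sigma)$ consists of the regular pairs with (1) and $\sigma_t\ge\sigma$.

Let $\mathrm dR_t=(2A-mR_t)\,\mathrm dt+2\sigma\,\mathrm dW_t$, absorbed at zero. Put $\Phi_t(r)=\mathbb E_rR_t$ and $\kappa(t)=\Phi_t'(0+)$. From Anonymous (2026, Theorem 2.3 and Appendix B) we use (2) and
$$\Phi_t(r)\le\kappa(t)r,\qquad \sup_t\kappa(t)\le C(1+\chi),\qquad I_\chi:=m\int_0^\infty\kappa=1+\sqrt{\pi\chi}\,e^\chi\operatorname{erfc}(-\sqrt\chi).\tag{3}$$
In particular, some $T_*\in(0,2I_\chi/m]$ satisfies $\kappa(T_*)\le\frac12$.

### 2.2 Stability with a threshold

**Theorem 2.2 (Threshold stability).** *There is a constant $K_d(\chi)$ with the following property. Let $(b,\sigma_\cdot)\in\mathcal D_T^d(m,A,\sigma)$, let $(\widehat b,\sigma_\cdot)$ be regular, and put $h=\widehat b-b$. Then, for all initial laws and every $\varepsilon\ge0$,*
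$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))+\int_0^T\kappa(T-t)\,\widehat\mu_t\big((|h_t|-\varepsilon)_+\big)\,\mathrm dt+\frac\varepsilon mK_d(\chi).\tag{4}$$
*For every $d\ge1$, the least such constant satisfies*
$$\exp\big(c\chi^{d/(d+1)}\big)\le K_d(\chi)\le\exp\big(C(1+\chi)^{d/(d+1)}\big).\tag{5}$$
*The upper bound holds for all $\chi\ge0$. The lower bound holds for $\chi\ge\chi_0$, where $\chi_0$ is universal.*

**Optimality.** The first two terms of (4) remain optimal, since $\varepsilon=0$ gives (2). The examples proving the lower bound in (5) have constant noise, a common starting point and $\sup|h|\le\varepsilon$. Both drifts have the form $-mx+u_t(x)$ with $|u|\le A$.

**Corollary 2.3 (Higher moments of the error).** *Under the same hypotheses, for $1\le p<\infty$,*
$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))+\Big(\frac{K_d(\chi)}m\Big)^{1-1/p}\Big(\int_0^T\kappa(T-t)\|h_t\|_{L^p(\widehat\mu_t)}^p\,\mathrm dt\Big)^{1/p}.\tag{6}$$

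*Proof.* For $s>0$ and $\varepsilon=(1-1/p)s$, Young's inequality gives $(y-\varepsilon)_+\le y^ps^{1-p}/p$. Insert this in (4) and minimize over $s$. □

**From score error to sampling error.** If the learned drift satisfies (1), the two diffusions may be exchanged. Then (4) and (6) measure the error under the exact marginals, as score matching does.

## 3 PROOF OUTLINE

Rescaling time by $m$ and space by $\sqrt m/\sigma$ reduces all statements to $m=\sigma=1$ and $A=\sqrt\chi$. We use these units in the proofs, except in Appendix D.

### 3.1 Martingale variation and the upper bound

Absorbing the bounded part of the error into $b$ would increase $A$ and change $\kappa$. We treat it as a control instead. For a bounded Borel field $\alpha$, let $X^\alpha$ be the unit-noise diffusion with drift $b+\alpha$. Its law is unique by Girsanov's theorem. For $\varepsilon>0$ and $\theta\ge0$, define
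$$J(\varepsilon,\theta)=\sup\mathbb E\Big[f(X_T^\alpha)-f(X_T^0)-\theta\int_0^T|\alpha_t(X_t^\alpha)|^2\,\mathrm dt\Big].$$
The supremum runs over horizons, drifts in the radial class, common starting points, bounded 1-Lipschitz $f$, and fields with $|\alpha|\le\varepsilon$.

**Lemma 3.1 (Splitting the error).** *Under the hypotheses of Theorem 2.2,*
$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))+J(\varepsilon,\theta)+\int_0^T\widehat\mu_t\Big(\min_{0\le a\le\varepsilon}\big\{\theta a^2+\kappa(T-t)(|h_t|-a)_+\big\}\Big)\mathrm dt.$$

It remains to bound $J(\varepsilon,0)/\varepsilon$. Up to polynomial factors, this ratio is controlled by the summed absolute increments of a martingale on a time grid. The next estimate is the main step.

**Proposition 3.2 (Variation under limited distinguishability).** *Let $(X_j)_{0\le j\le n}$ be a Markov chain on $\mathbb R^d$ with transition densities $q_j$. Let $S_j$ be Borel sets, and put $\tau=\min\{j:X_j\notin S_j\}\wedge n$. Suppose that, for all $j<n$ and $k\ge2$, every list of $k$ points of $S_j$ has two entries $x,x'$ with*
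$$\int\min\{q_j(x,y),q_j(x',y)\}\,\mathrm dy\ge a_k>0.$$
*Set $n_0=n_1=n$ and $n_k=1+4k/a_k$ for $k\ge2$. If $0\le f\le1$ and $M_j=\mathbb E[f(X_n)\mid X_j]$, then for every integer $N\ge1$,*
$$\mathbb E\sum_{j<\tau}|M_{j+1}-M_j|\le\exp\Big(CN+\sum_{k=0}^{N-1}\frac{2k+1}{N^2}\log n_k\Big).\tag{7}$$

The proof repeatedly deletes most of the transition mass of a state where the conditional expectation is nearly maximal. The deleted sets are disjoint, so $k$ deletions are possible only on intervals of length at most $n_k$.

Under (1), any $k$ trajectories driven by the same noise gather in a set of diameter $O(A)$. Two of them are then within $O(Ak^{-1/d})$, and reflection coupling gives $\log(1/a_k)\lesssim\chi k^{-1/d}+\log k$. The exponent in (7) is therefore $O(N+\chi N^{-1/d})$. We choose $N\approx\chi^{d/(d+1)}$.

### 3.2 Sharpness

A well of radius of order $k/A$ retains a particle for time $e^{\Theta(k)}$. About $k$ such wells fit in a ball of radius of order $A$ when $k^{d+1}\lesssim\chi^d$. By moving the wells, a drift can evaluate a binary AND–OR formula of depth $k$, with inputs drawn from the noise. The formula turns an input bias $e^{-ck}$ into a constant change of the output probability.

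## 4 INTEGRABILITY AND DIMENSION

Let $C_{p,d}(\chi)$ be the least constant such that
$$W_1(\widehat\mu_T,\mu_T)\le\frac{C_{p,d}(\chi)}m\sup_{t\le T}\|h_t\|_{L^p(\widehat\mu_t)}$$
for all horizons and all pairs in Theorem 2.2 with a common initial law. Inequality (2) gives $C_{p,d}\le I_\chi$ for every $p$.

**Proposition 4.1 (Exponential rate for $L^p$ errors).** *For $\chi\ge\chi_0$, $d\ge1$ and $1\le p\le\infty$,*
$$c\,e^{\chi/p}\le C_{p,d}(\chi)\le\exp\big(\chi/p+C\chi^{d/(d+1)}\big).\tag{8}$$
*If $p\le2$, then $C_{p,d}(\chi)\le C\chi^{3/2}e^{\chi/p}$ in every dimension. If $d\ge\log\chi$, then $C_{p,d}(\chi)\ge e^{c\chi}$ for every $p$.*

Thus $\chi^{-1}\log C_{p,d}\to1/p$ whenever $p\le2$ or $d=o(\log\chi)$. For mean-square errors, the exponent given by (2) is halved in every dimension, and no further reduction is possible. For uniformly bounded errors, amplification is subexponential exactly when $d=o(\log\chi)$.

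## 5 CONCLUSION

In low dimension, the response to a bounded drift error is governed by how many states the diffusion can remember. It is far smaller than the relaxation time. We have determined $\log K_d$ up to a universal factor, but not its leading constant. The exact exponential rate for $p>2$ in unrestricted dimension remains open.

**Appendix guide.** Appendices A and B prove Lemma 3.1 and Proposition 3.2. Appendices C and D prove the upper and lower bounds of Theorem 2.2. Appendix E proves Proposition 4.1.

## A SPLITTING THE DRIFT ERROR

**Reductions.** In law, the noise is the sum of a standard Brownian motion and an independent process $N_t=\int_0^t(\sigma_s^2-1)^{1/2}\,\mathrm dB_s'$. Condition on $N$ and subtract it from both diffusions. This gives unit-noise diffusions with regular drifts $b_t(\cdot+N_t)$ and $\widehat b_t(\cdot+N_t)$, and (1) is preserved. The distance $W_1$ is translation invariant and jointly convex. The error term is an expectation along the perturbed process. Averaging over $N$ therefore reduces the lemma to $\sigma_t\equiv1$.

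We may also take $b$ smooth in $(t,x)$. Mollification preserves (1), and the reference law converges by Gronwall's inequality. The error integral converges by dominated convergence, because its integrand is Lipschitz in $h$. Finally, it suffices to test against smooth bounded 1-Lipschitz functions $f$ with bounded derivatives.

**The value function.** Write $\mathcal L_t=\frac12\Delta+b_t\cdot\nabla$. We use the following classical result (Fleming & Rishel, 1975, Theorems VI.6.2 and VI.4.1). For smooth $b$ with bounded spatial derivative and $f$ as above, the equation
$$\partial_tV+\mathcal L_tV+\max_{|v|\le\varepsilon}\{v\cdot\nabla V-\theta|v|^2\}=0,\qquad V_T=f,\tag{9}$$
has a $C^{1,2}$ solution, continuous up to the time endpoints. Consider the payoff $\mathbb E[f(X_T)-\theta\int_t^T|v_s|^2\,\mathrm ds]$ of the process started at $(t,x)$ with drift $b+v$. It is at most $V_t(x)$ for every progressively measurable control with $|v|\le\varepsilon$, and equality holds for a Borel feedback. In particular, $V$ is bounded and
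$$V_0\le P_{0,T}f+J(\varepsilon,\theta),$$
where $P$ denotes the reference transitions.

**Gradient bound.** Let $X$ be optimally controlled from $(t,x)$. Start $X'$ at $(t,x')$ with the same control process. Reflect its noise in the hyperplane orthogonal to $X-X'$ until the paths meet, and set $X'=X$ afterwards.

The control cancels in the difference. Before meeting, $|X-X'|$ thus has noise coefficient $2$ and drift at most $2A-|X-X'|$. Scalar comparison bounds it by the process $R$ started at $|x-x'|$. The running costs agree, so
$$V_t(x)-V_t(x')\le\mathbb E|X_T-X_T'|\le\Phi_{T-t}(|x-x'|).$$
By (3), $|\nabla V_t|\le\kappa(T-t)$.

**Conclusion.** For each $a\in[0,\varepsilon]$, equation (9) gives
$$\partial_tV+\mathcal L_tV+h_t\cdot\nabla V\le\theta a^2+(|h_t|-a)|\nabla V|\le\theta a^2+\kappa(T-t)(|h_t|-a)_+.$$
Minimize over $a$ pointwise and apply Itô's formula along the perturbed diffusion. The stochastic integral is a martingale because $\nabla V$ is bounded. Hence $\widehat\mu_T(f)-\widehat\mu_0(V_0)$ is at most the integral in the lemma. By (2) with $h=0$, we also have $(\widehat\mu_0-\mu_0)(P_{0,T}f)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))$. Taking the supremum over $f$ proves Lemma 3.1. □

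## B VARIATION OF MARTINGALES

### B.1 Windows and depth

Let $U_j$ be independent uniform variables on $(0,1)$, independent of the chain. Put $Z_0=(X_0,0)$ and $Z_{j+1}=(X_{j+1},U_{j+1}q_j(X_j,X_{j+1}))$. Given $Z_j=z=(x,\cdot)$, the next state is uniform on
$$H_j(z)=\{(y,w):0<w<q_j(x,y)\}.$$
This set has Lebesgue measure $|H_j(z)|=1$, and the overlap in Proposition 3.2 equals $|H_j(z)\cap H_j(z')|$. Write $Q_j$ for the transition operator of $Z$ and $\mathcal F_j$ for its filtration. Identify $S_j$ with $S_j\times\mathbb R$.

A *window* is a family $\Omega=(\Omega_j)_{s\le j<t}$ of Borel sets $\Omega_j\subset S_j$, where $0\le s<t\le n$. Its length is $\ell=t-s$, and its exit time is $\tau=\min\{j\ge s:Z_j\notin\Omega_j\}\wedge t$.

A family $(u_j)_{s\le j\le t}$ of bounded nonnegative Borel functions is *admissible* if $u_j=Q_ju_{j+1}\le1$ on each $\Omega_j$. Values outside the window may exceed one. Define
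$$\mathcal V(u,\Omega,z)=\mathbb E\Big[\sum_{j=s}^{\tau-1}|u_{j+1}(Z_{j+1})-u_j(Z_j)|\,\Big|\,Z_s=z\Big].$$
The process $M_j=u_{j\wedge\tau}(Z_{j\wedge\tau})$ is a nonnegative martingale, so $\mathcal V\le2\ell$.

A window *has depth $k$* if, for each $s\le j\le t-2$, there are points $z_j^1,\dots,z_j^k\in S_j$ and pairwise disjoint Borel sets $G_{j+1}^1,\dots,G_{j+1}^k$ such that
$$G_{j+1}^i\subset H_j(z_j^i)\setminus\Omega_{j+1},\qquad\sum_{j=s}^{t-2}\big(1-|G_{j+1}^i|\big)\le4\qquad(1\le i\le k).$$
Every window has depth zero. Depth is preserved when the sets or the time interval are shrunk.

A window of depth $k$ has length at most $n_k$. This is clear for $k\le1$. For $k\ge2$, disjointness shows that at each $j$ some pair satisfies
$$a_k\le|H_j(z_j^i)\cap H_j(z_j^{i'})|\le(1-|G_{j+1}^i|)+(1-|G_{j+1}^{i'}|).$$
Summing over $j$ gives $(\ell-1)a_k\le4k$.

For $0\le\gamma\le1$, let $\Gamma_k(\gamma)$ be the least number $\Gamma\ge1$ such that $\mathcal V\le\Gamma\ell^\gamma$ for all windows of depth $k$, all admissible families and all starting points. Then
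$$\Gamma_k(1)\le2,\qquad\Gamma_k(\gamma)\le n_k^{\gamma'-\gamma}\,\Gamma_k(\gamma')\quad(\gamma\le\gamma').\tag{10}$$

**Lemma B.1 (One deletion).** *For $0<\gamma\le1$, $\Gamma_k(\gamma)\le C\gamma^{-6}\Gamma_{k+1}(\gamma)$.*

*Proof of Proposition 3.2.* The left side of (7) is at most $\Gamma_0(0)$. Put $\gamma_k=(k+1)^2/N^2$, so that $\gamma_{-1}=0$ and $\gamma_{N-1}=1$. Alternating (10) and Lemma B.1 gives
$$\Gamma_0(0)\le2\prod_{k=0}^{N-1}n_k^{\gamma_k-\gamma_{k-1}}\prod_{k=0}^{N-2}C\gamma_k^{-6}.$$
Since $N^N/N!\le e^N$, the last product is at most $e^{CN}$. □

### B.2 Proof of Lemma B.1

Write $\Gamma=\Gamma_{k+1}(\gamma)$, $\Lambda(p)=3+\log(1/p)$ and $\psi(p)=p\Lambda(p)^2$. Both $p\Lambda(p)$ and $\psi(p)$ are increasing and concave on $[0,1]$, and they vanish at zero.

Label the steps of a window $0,\dots,\ell-1$, where step $j$ goes from time $j$ to time $j+1$. Consider the dyadic subintervals $I$ of $[0,2^{\lceil\log_2\ell\rceil})$ that contain at least two integers. Denote their left and right halves by $I^-$ and $I^+$. Generation $i$ has $2^i$ intervals, with $|I^\pm|\le2^{-i}\ell$. Any two indices $r<j$ determine exactly one $I$ with $r\in I^-$ and $j\in I^+$.

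If numbers $p_I\in[0,1]$ sum to at most $2$ in each generation, then
$$\sum_I|I^\pm|^\gamma\psi(p_I)\le3\ell^\gamma\sum_{i\ge0}2^{-i\gamma}(3+i)^2\le C\gamma^{-3}\ell^\gamma.\tag{11}$$
Here we used $\psi(p)\le(p+2^{-i})(3+i)^2$.

**Step 1: small initial values at depth $k+1$.** Let $\Omega$ have depth $k+1$, let $u$ be admissible, and let $z\in\Omega_s$ satisfy $u_s(z)=p$. We claim that
$$\mathcal V\le4\Gamma\ell^\gamma p\Lambda(p).\tag{12}$$
The case $p=0$ is trivial. Otherwise set $\tau_i=\tau\wedge\min\{j:u_j(Z_j)>2^ip\}$, so that $\tau_{-1}=s$. The maximal inequality gives $\mathbb P(\tau_{i-1}<\tau)\le2^{1-i}$.

On this event, restart at $\tau_{i-1}$. The family $u/(2^ip)$ is admissible on $\Omega\cap\{u\le2^ip\}$, whose exit time is $\tau_i$. The steps between $\tau_{i-1}$ and $\tau_i$ therefore contribute at most $2p\Gamma\ell^\gamma$. Summing over $0\le i\le\lceil\log_2(1/p)\rceil$ proves (12).

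**Step 2: zero boundary values at depth $k$.** Let $\Omega$ have depth $k$, and relabel time so that $s=0$. Suppose that $0\le u_\ell\le1$ and $u_j=\mathbf 1_{\Omega_j}Q_ju_{j+1}$ for $j<\ell$. With $p=u_0(z)$, we claim that
$$\mathcal V\le C\gamma^{-3}\Gamma\ell^\gamma\psi(p).\tag{13}$$
We may assume $p>0$. The numbers $\beta_j=\sup u_j$ are nondecreasing and lie in $[p,1]$. We first treat the case $\beta_0>\frac12$.

*The deleted sets.* For $j<\ell$, choose $z_j\in\Omega_j$ with $u_j(z_j)\ge\beta_j-1/(2\ell)$. Put
$$\delta_j=\beta_{j+1}-u_j(z_j)=\int_{H_j(z_j)}(\beta_{j+1}-u_{j+1}),\qquad G_{j+1}=H_j(z_j)\cap\{u_{j+1}>\tfrac14\},$$
and $\delta_{-1}=0$. Then
$$\beta_{j+1}-\beta_j\le\delta_j,\qquad\sum_j\delta_j\le1,\qquad1-|G_{j+1}|\le4\delta_j.$$
For $0<j<\ell$, the set $G_j$ lies in $\Omega_j$, so it is disjoint from the sets witnessing depth $k$. Hence the window $\Omega_0'=\Omega_0$, $\Omega_j'=\Omega_j\setminus G_j$ has depth $k+1$.

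Call $j$ a *return* if $0<j<\tau$ and $Z_j\in G_j$. Every transition density of $Z$ is at most one, and $G_j\subset H_{j-1}(z_{j-1})$. Therefore
$$\mathbb E[\beta_j-M_j;\ j\text{ is a return}]\le\delta_{j-1}.\tag{14}$$

*A bound independent of $p$.* We divide the steps $j<\tau$ into three types.

(a) The steps before the first return contribute $\mathcal V(u,\Omega',z)\le\Gamma\ell^\gamma$.

(b) Consider the steps that start at a return. Martingale increments have conditional mean zero, and $M_{j+1}\le\beta_{j+1}$. By (14),
$$\mathbb E[|M_{j+1}-M_j|;\ j\text{ is a return}]\le2\,\mathbb E[\beta_{j+1}-M_j;\ j\text{ is a return}]\le2(\delta_j+\delta_{j-1}).$$
These steps contribute at most $4$.

(c) Every other step $j$ has a last preceding return $r<j$. Assign it to the interval $I$ with $r\in I^-$ and $j\in I^+$. Write $I^-=[j_0,j_1)$ and $I^+\cap[0,\ell)=[j_1,j_2)$. Let $E_I$ be the event that $I^-$ contains a return.

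Steps assigned to $I$ occur only on $E_I\cap\{\tau>j_1\}$. They precede the exit from $\Omega'$ restricted to $[j_1,j_2)$. The family $\beta_{j_2}-u$ is admissible on that window and has the same absolute increments as $u$. By (12) and Jensen's inequality, these steps contribute at most $4\Gamma|I^+|^\gamma\psi(p_I)$, where
$$p_I=\mathbb E[\beta_{j_2}-M_{j_1};E_I].$$
Optional stopping at the first return in $I^-$, followed by (14), gives
$$p_I\le\beta_{j_2}-\beta_{j_0}+\sum_{j\in I^-}\delta_{j-1}.$$
Thus the $p_I$ sum to at most $2$ in each generation. Using (11) and adding (a) and (b), we obtain
$$\mathcal V\le C\gamma^{-3}\Gamma\ell^\gamma.\tag{15}$$

*Dependence on $p$.* By (12), the steps before the first return contribute at most $4\Gamma\ell^\gamma p\Lambda(p)$. A return has $M_j>\frac14$, so one occurs with probability at most $4p$. From the first return onward, (15) applies to the remaining window. Hence, when $\beta_0>\frac12$,
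$$\mathcal V\le C\gamma^{-3}\Gamma\ell^\gamma p\Lambda(p).\tag{16}$$

*General $\beta_0$.* Divide the times $0,\dots,\ell$ into runs on which $\beta_j\in(2^{-i-1},2^{-i}]$. There are at most $1+\log_2(1/p)$ runs. On each run apply (16) to $2^iu$. Since $\Lambda$ is decreasing and $\mathbb EM_j=p$, Jensen's inequality bounds the contribution of the run by the right side of (16). A step between two runs contributes at most $2p$. This proves (13).

**Step 3: general boundary values at depth $k$.** Let $u$ be admissible and $z\in\Omega_0$. Put $F=M_\tau$, so that $\mathbb EF\le1$. Write $D_j=\mathbb E[\,\cdot\mid\mathcal F_{j+1}]-\mathbb E[\,\cdot\mid\mathcal F_j]$ and $F_I=F\mathbf 1_{\{\tau-1\in I^+\}}$. Since $F\mathbf 1_{\{\tau\le j\}}$ is $\mathcal F_j$-measurable,
$$M_{j+1}-M_j=D_j\big(F\mathbf 1_{\{\tau=j+1\}}\big)+\sum_{I:\,j\in I^-}D_jF_I.$$
The first terms contribute at most $2\,\mathbb EF\le2$ in total.

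Fix $I$ with $I^-=[j_0,j_1)$ and $j_1<\ell$; for other intervals, $F_I=0$. For $j_0\le j\le j_1$, let $w_j(y)$ be the expectation of $F_I$ for the chain restarted at $(j,y)$. Then
$$0\le w_j\le u_j\mathbf 1_{\Omega_j}\le1,\qquad w_j=\mathbf 1_{\Omega_j}Q_jw_{j+1}\ \ (j<j_1),\qquad\mathbb E[F_I\mid\mathcal F_j]=\mathbf 1_{\{\tau\ge j\}}w_j(Z_j).$$
Step 2 and Jensen's inequality give
$$\sum_{j\in I^-}\mathbb E|D_jF_I|\le C\gamma^{-3}\Gamma|I^-|^\gamma\psi(\mathbb EF_I).$$
The numbers $\mathbb EF_I$ sum to at most one in each generation. By (11), $\mathcal V\le C\gamma^{-6}\Gamma\ell^\gamma$. □

## C UNIFORMLY BOUNDED ERRORS

By (2), inequality (4) always holds with the constant $I_\chi\le e^{C(1+\chi)}$. If $d>\chi$, then $(1+\chi)^{1/(d+1)}\le e$, and the upper bound in (5) follows. Assume now that $1\le d\le\chi$, so $A\ge1$. By Lemma 3.1, it suffices to prove
$$J(\varepsilon,0)\le\varepsilon\exp\big(C\chi^{d/(d+1)}\big).$$

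**Linearization.** If $\varepsilon\ge1$, synchronous coupling gives $|X_T^\alpha-X_T^0|\le2A+\varepsilon\le(2A+1)\varepsilon$, which suffices.

Let $\varepsilon<1$. The marginals have densities, so by Girsanov's theorem a fine mollification of $\alpha$ changes the law arbitrarily little in total variation. We may therefore take $\alpha$ smooth with bounded derivatives. For $s\in[0,1]$, the drift $b+s\alpha$ satisfies (1) with $2A$ in place of $A$. Girsanov's theorem also gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb Ef(X_T^{s\alpha})=\mathbb E\Big[f(X_T^{s\alpha})\int_0^T\alpha_t(X_t^{s\alpha})\cdot\mathrm dB_t\Big].$$
Replacing $\chi$ by $4\chi$ only changes constants. It thus suffices to show that
$$|\mathbb E[f(X_T)\Xi_T]|\le\exp\big(C\chi^{d/(d+1)}\big),\qquad\Xi_t=\int_0^t\xi_s(X_s)\cdot\mathrm dB_s.\tag{17}$$
Here $X$ is any unit-noise diffusion in the class started at a point, $f$ is bounded and 1-Lipschitz, and $|\xi|\le1$.

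**Horizon.** Cut $[0,T]$ into blocks of length $T_*$, working backward from $T$; the earliest block may be shorter. On the block $[s,t]$ with $t=T-iT_*$,
$$\mathbb E[f(X_T)(\Xi_t-\Xi_s)]=\mathbb E[P_{t,T}f(X_t)(\Xi_t-\Xi_s)],$$
and $P_{t,T}f$ is $2^{-i}$-Lipschitz. Condition on $X_s$ and sum over $i$. At the cost of a factor $2$, we may assume $T\le2I_\chi\le e^{4\chi}$.

**Localization.** Let $\dot x_t=b_t(x_t)$ with $x_0=X_0$, and put $\phi_t=(1+|X_t-x_t|^2)^{1/2}$. By (1), the Itô drift of $e^{\phi}$ is at most
$$e^\phi\Big(2A+\frac{d+3}2-\phi\Big)\le e^\phi(4\chi-\phi)\le e^{4\chi}-e^\phi.$$
Hence $\mathbb Ee^{|X_t-x_t|}\le e^{4\chi}$ for all $t$.

Set $L=30\chi$. Normalize $f(x_T)=0$, and let $\bar f$ be $f$ clipped to $[-L,L]$. By Cauchy–Schwarz, $f-\bar f$ contributes at most $(2Te^{4\chi-L})^{1/2}\le1$ to (17). If $T<L$, then $\bar f$ contributes at most $L^{3/2}$, and we are done.

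Otherwise divide $[0,T]$ into $n\le e^{4\chi}$ equal steps of length in $[L,2L]$, with endpoints $t_j$. Let $M_j=\mathbb E[\bar f(X_T)\mid X_{t_j}]$, let $S_j$ be the ball of radius $L$ about $x_{t_j}$, and define $\tau$ as in Proposition 3.2. We have
$$\mathbb E[\bar f(X_T)\Xi_T]=\sum_j\mathbb E[\Delta M_j\,\Delta\Xi_j],\qquad|\Delta M_j|\le2L.$$
Moreover $\mathbb Ee^{|\Delta\Xi_j|}\le2e^L$, so $\mathbb E(|\Delta\Xi_j|-2L)_+\le2e^{-L}$. Also $\mathbb P(\tau<n)\le ne^{4\chi-L}$. It follows that
$$|\mathbb E[\bar f(X_T)\Xi_T]|\le2L\,\mathbb E\sum_{j<\tau}|\Delta M_j|+4L^2n^2e^{4\chi-L}+4Lne^{-L}.\tag{18}$$
The last two terms are bounded by a universal constant.

**Overlaps.** Start $k\ge2$ copies in $S_j$ and drive them by the same noise until time $t_{j+1}-2$. By (1), their mutual distances are then at most $2Le^{2-L}+2A\le3A$. Let $r\le3A$ be the smallest distance. The open balls of radius $r/2$ about the $k$ points are disjoint and lie in a ball of radius $9A/2$. Hence $r\le9Ak^{-1/d}$.

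Some fixed pair is a closest pair with probability at least $k^{-2}$. Continue this pair by reflection coupling for the remaining two time units. On that event, its distance before meeting is at most $r+2At+2W_t$. By the first-passage formula for Brownian motion with drift, this process hits zero by time $2$ with probability at least
$$e^{-Ar}\,\mathbb P(2W_2\le4A-r)\ge\tfrac12e^{-Ar}.$$
The coupling inequality shows that Proposition 3.2 applies with
$$a_k=\frac1{2k^2}\exp\big(-9\chi k^{-1/d}\big).$$

For every $k\ge0$ we obtain $\log n_k\le18\chi(k+1)^{-1/d}+3\log(k+1)+3$. The exponent in (7) is therefore at most $CN+36\chi N^{-1/d}$. Apply (7) to $(\bar f+L)/(2L)$ with $N=\lceil\chi^{d/(d+1)}\rceil$, and insert the result in (18). Polynomial factors are absorbed because $\chi^{d/(d+1)}\ge\sqrt\chi$. This proves (17), and hence (4) with the upper bound in (5). □

## D SHARPNESS

Use units in which $\sigma=1$, $A=2$ and $m=4/\chi$. Adding independent Ornstein–Uhlenbeck coordinates embeds an example in any higher dimension. Since $\chi^{d/(d+1)}\ge\chi/e$ for $d\ge\log\chi$, we may assume $d\le\lceil\log\chi\rceil$. Throughout, $\chi$ exceeds a universal constant.

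We prescribe a Borel drift of norm at most one on $\mathcal B=B(0,\chi/4)$ and use $-mx$ outside. Such a drift has the form $-mx+u$ with $|u|\le2$. Regularity is restored at the end.

### D.1 Wells and moves

Set
$$k=\lfloor10^{-6}\chi^{d/(d+1)}\rfloor,\qquad\rho=20k,\qquad L=20\rho,\qquad\Theta=e^{4k},\qquad\eta=11e^{-3k}.$$
Then $d\le k$, $\chi\le Ck^2$, $\chi/32\ge10L$ and $(\chi/(32L))^d\ge k$.

By comparison of volumes, a maximal $L$-separated subset of $B(\frac\chi{16}e_1,\frac\chi{32})$ has at least $k$ points. Choose $z_2,\dots,z_{k+1}$ among them, in increasing order if $d=1$. Put $z_0=0$, $z_1=Le_1$ and $z_{-i}=-z_i$. These points are the *sites*. A particle is *at* a point if it is within distance $\rho$ of it.

For a finite set $S$, let $g_S(x)=-\Pi(x-s(x))$. Here $s(x)$ is a Borel choice of nearest point in $S$, and $\Pi$ is the projection onto the unit ball. A *stage* applies $g_S$ for time $\Theta$.

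**Lemma D.1 (One stage).** *Start the diffusion with drift $g_S$ within distance $a\le2L$ of $S$. With probability at least $1-\eta$, it stays within $a+\rho$ of $S$ throughout the stage and ends at a point of $S$.*

*Proof.* Let $r=\operatorname{dist}(x,S)$, $\phi=(16d^2+r^2)^{1/2}$ and $\Psi=e^{\phi/2}$. Where the nearest point is unique, the generator satisfies
$$\frac{\mathcal L\Psi}\Psi\le-\frac{r\min\{1,r\}}{2\phi}+\frac3{16}.$$
The right side is at most $-\frac18$ for $r\ge4d$. For $r\le4d$ we have $\Psi\le e^{3d}$. Thus $\mathcal L\Psi\le e^{3d}-\Psi/8$.

The function $\Psi$ is a minimum of finitely many smooth functions, so the local-time terms in the Itô–Tanaka formula are nonpositive. The process spends zero time where the nearest point is not unique. Initially $\Psi\le e^{2d+a/2}$. The supermartingale maximal inequality and Markov's inequality bound the two failure probabilities by
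$$(e^{2d+a/2}+\Theta e^{3d})e^{-(a+\rho)/2}\le2e^{-3k},\qquad(e^{2d+a/2-\Theta/8}+8e^{3d})e^{-\rho/2}\le9e^{-3k}.\qquad\square$$

In every use below, the successful paths stay in $\mathcal B$ and in a region where the prescribed drift equals $g_S$. The lemma then applies by uniqueness in law up to the exit from that region.

**Moves.** Let $z,z'$ be sites and $O$ a set of other sites. If $d=1$, suppose that no site of $O$ lies between $z$ and $z'$. Join $z$ to $z'$ by a segment. If $d\ge2$, replace each chord through a ball $B(o,8\rho)$, $o\in O$, by a shortest arc on its boundary. The resulting path has length at most $\chi/2$. Choose points $y_0=z,y_1,\dots,y_n=z'$ on it with $n\le\chi$ and $|y_i-y_{i-1}|\le\rho$.

Run the stages $S_i=O\cup\{z',y_i\}$ for $i=1,\dots,n$, and use Lemma D.1 with $a=2\rho$. The $3\rho$-ball about a site of $O$ is disjoint from the $3\rho$-balls about the other points of $S_i$. In a successful stage, a particle at a site of $O$ therefore ends at that site. A particle at $y_{i-1}$ or $z'$ ends at $y_i$ or $z'$.

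We call this sequence the *move $z\to z'$ holding $O$*. Except with probability $\chi\eta$, it sends a particle at $z$ or $z'$ to $z'$ and preserves each site of $O$.

### D.2 A coin

For $\omega\in[-L,L]$, a *coin* consists of two stages. Outside $B(0,5L)$, both use $g_O$ with $O=\{z_i:|i|\ge2\}$, so these sites are held. Inside $B(0,5L)$, the first uses $g_{\{\omega e_1\}}$ and the second uses $g_{\{z_1,z_{-1}\}}$. Apply Lemma D.1 twice with $a=L+\rho$. Except with probability $2\eta$, a particle at $z_0$ stays in $B(0,3L)$ and ends at $z_1$ or $z_{-1}$.

Let $p(\omega)$ be the probability of ending at $z_1$ when the two inner drifts act on all of $\mathbb R^d$ and the particle starts exactly at $0$.

The projection $\Pi$ is monotone. During the first stage, the distance between two reflection-coupled copies therefore has nonpositive drift. Copies that start within $\rho$ of each other fail to meet with probability at most $\rho/\sqrt\Theta$. Hence, from any position at $z_0$, the outcome of the coin is within total variation
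$$\eta'=\rho e^{-2k}+4\eta$$
of a choice between $z_1$ and $z_{-1}$ with probabilities $p(\omega)$ and $1-p(\omega)$.

When $\omega=\pm L$, Lemma D.1 applies to the second stage with $a=\rho$. It gives $p(L)\ge1-2\eta$ and $p(-L)\le2\eta$. Put $N=\lceil(6/5)^{\lfloor k/2\rfloor}\rceil$ and divide $[-L,L]$ into $N$ equal intervals. The endpoints $\omega<\omega'$ of one of them satisfy
$$p(\omega')-p(\omega)\ge\frac1{2N}.$$
Since $\Pi$ is 1-Lipschitz, the two coins have drifts that differ everywhere by at most $\varepsilon=2L/N$.

### D.3 Amplification

We define procedures $\mathcal P_0,\dots,\mathcal P_k$. Procedure $\mathcal P_j$ sends $z_0$ to one of $z_{\pm(j+1)}$ and holds $O_j=\{z_i:|i|\ge j+2\}$. Let $\mathcal P_0$ be the coin. The AND version of $\mathcal P_j$ is as follows.

1. Run $\mathcal P_{j-1}$.
2. Move $z_{-j}\to z_{-j-1}$, and then $z_j\to z_0$.
3. Run $\mathcal P_{j-1}$.
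4. Move $z_{-j}\to z_{-j-1}$, and then $z_j\to z_{j+1}$.

In steps 2 and 4, the first move holds $O_j\cup\{z_j\}$ and the second holds $O_j\cup\{z_{-j-1}\}$. In dimension one, no move crosses a held site. The OR version reverses all signs of the indices in these moves and held sets.

With ideal coins and moves, the probability of the positive outcome changes by $p\mapsto p^2$ under AND and by $p\mapsto1-(1-p)^2$ under OR. Let $p_j<p_j'$ be the ideal probabilities for $\omega$ and $\omega'$, with mean $\bar p_j$ and difference $\delta_j$. At level $j+1$, use AND for both parameters if $\bar p_j\ge\frac12$, and OR otherwise. Then
$$\delta_{j+1}=2\max\{\bar p_j,1-\bar p_j\}\,\delta_j\ge\delta_j.$$

We claim that $\delta_k\ge\frac14$. Suppose not, so that every $\delta_j<\frac14$. If one factor is below $6/5$, we may assume by symmetry that $\frac12\le\bar p_j<\frac35$. Then $\bar p_{j+1}=\bar p_j^2+\delta_j^2/4<\frac25$, and the next factor exceeds $6/5$. Therefore $\delta_k\ge(6/5)^{\lfloor k/2\rfloor}/(2N)\ge\frac14$, a contradiction.

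Let $b$ and $\widehat b$ run $\mathcal P_k$ with parameters $\omega$ and $\omega'$, both started at $0$. The schedule is deterministic and is the same for both, so $|\widehat b-b|\le\varepsilon$. There are $2^k$ coins and fewer than $4\cdot2^k$ moves. By the Markov property, each actual outcome differs from its ideal version in total variation by at most
$$2^k(\eta'+4\chi\eta)\longrightarrow0\qquad(\chi\to\infty).$$
Testing against $(1-\operatorname{dist}(x,B(z_{k+1},\rho)))_+$ gives a difference of expectations of at least $\frac15$.

Finally, convolve the two bounded residuals in $(t,x)$ with the same smooth kernel. This makes both drifts regular and preserves $|u|\le A$ and $|\widehat b-b|\le\varepsilon$. The residuals converge almost everywhere and the marginals have densities. By Girsanov's theorem the laws converge in total variation, so a fine mollification retains $W_1\ge\frac16$. Inequality (4) now forces
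$$K_d(\chi)\ge\frac m{6\varepsilon}=\frac N{3\chi L}\ge e^{k/20}\ge\exp\big(c\chi^{d/(d+1)}\big).\qquad\square$$

## E COEFFICIENTS FOR $L^p$ ERRORS

Corollary 2.3 gives $C_{p,d}\le K_d^{1-1/p}I_\chi^{1/p}$ for finite $p$, and (4) gives $C_{\infty,d}\le K_d$. Together with (3) and (5), this proves the upper bound in (8). The examples of Appendix D give $C_{p,d}\ge e^{c\chi}$ when $d\ge\log\chi$.

**Lower bound in (8).** It suffices to take $d=1$, with $m=\sigma=1$ and $A=\sqrt\chi\ge1$. The drift $b(x)=-x+A\tanh(Ax)$ belongs to the class. Its invariant density is
$$\pi(x)=\frac{2e^{-x^2}\cosh^2(Ax)}{\sqrt\pi\,(1+e^\chi)}.$$
This density is even and dominates $\frac14\mathcal N(A,\frac12)$.

Let $h(x)=Ag(Ax)$, where $g$ is smooth and supported in $[-1,1]$, with $0\le g\le1$ and $\int g=1$. The perturbed invariant density is $\widehat\pi\propto\pi e^{2H}$, where $H(x)=\int_{-\infty}^xh$ increases from $0$ to $1$. Since $\widehat\pi([-1/A,1/A])\le Ce^{-\chi}$,
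$$\|h\|_{L^p(\widehat\pi)}\le CAe^{-\chi/p}.$$
Pairing $x$ with $-x$ gives
$$\int x\,\widehat\pi(x)\,\mathrm dx\ge(1-e^{-2})\int_A^\infty x\,\pi(x)\,\mathrm dx\ge cA.$$
Start both diffusions at $\widehat\pi$. The perturbed law is stationary. The reference law converges to $\pi$ in $W_1$ along multiples of $T_*$, and $\pi$ has mean zero. Hence $C_{p,d}\ge ce^{\chi/p}$.

**Dimension-free bound for $p\le2$.** View $F=f(X_T^0)$ as a function of the Brownian path. By (1), a Cameron–Martin shift of norm $s$ changes $F$ by at most $2A+s$.

The Gaussian isoperimetric inequality (Borell, 1975) implies that the Cameron–Martin $s$-enlargement of a set of probability at least $\frac12$ has probability at least $1-e^{-s^2/2}$. Thus
$$\mathbb P(|F-\operatorname{med}F|>2A+s)\le2e^{-s^2/2}.$$
It follows that $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le v\lambda^2$ for all $\lambda$, with $v=C(1+\chi)$. By (3), we may take $v\ge\sup\kappa$.

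The relative entropy of the path law of $X^\alpha$ with respect to that of $X^0$ is $\frac12\mathbb E\int|\alpha|^2$. The entropy inequality with $\lambda=1/(2\theta)$ therefore gives $J(\varepsilon,\theta)\le v/\theta$ for every $\varepsilon$ and every $\theta>0$.

Let $\varepsilon\to\infty$ in Lemma 3.1, using dominated convergence. The limiting integrand is at most $\min\{\theta|h|^2,v|h|\}\le\theta^{p-1}v^{2-p}|h|^p$. Balancing the two terms in $\theta$ yields
$$W_1(\widehat\mu_T,\mu_T)\le\Phi_T(W_1(\widehat\mu_0,\mu_0))+2\Big(v\int_0^T\|h_t\|_{L^p(\widehat\mu_t)}^p\,\mathrm dt\Big)^{1/p}.$$
Apply this on consecutive blocks of length $T_*$, allowing a shorter first block. Each full block at least halves the incoming distance. Summing the geometric series gives
$$C_{p,d}(\chi)\le4(2vI_\chi)^{1/p}\le C\chi^{3/2}e^{\chi/p}.\qquad\square$$
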